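\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mst}{\operatorname{mst}}
\newcommand{\dKL}{\mathrm{dKL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{An exact sample size rule for inverse covariance estimation\\ across multiple classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations each class must contribute when several Gaussian graphical models with shared entries are fitted together and nothing is assumed about their eigenvalues. Define the distance between two classes as the smallest number of features that cover their differences, and suppose that $m$ observations would suffice for each class alone. The joint maximum likelihood estimate exists, and its error is uniformly bounded in probability, if every single linkage cluster of classes at each level $1,\ldots,m$ can be given one observation of its own. For every array of distances this rule is exact: if it fails, there is a model within those distances in which no estimator has bounded error. The total sample size needed is $m$ plus the length of a minimum spanning tree of the classes. When the rule holds with a polylogarithmic factor to spare, the joint estimate attains the parametric Kullback--Leibler rate. The shared entries can be selected from the data.

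\medskip
\noindent{\bf Keywords}: differential network; fused graphical lasso; Gaussian graphical model; maximum likelihood threshold; minimum spanning tree; single linkage
\end{abstract}

\section{Introduction}

A Gaussian graphical model describes $p$ features by a distribution $N(0,\Sigma)$ whose precision matrix $\Theta=\Sigma^{-1}$ vanishes off the edges of a network. Fitting it by maximum likelihood takes a certain number $m$ of observations. For a complete network $m=p$, and for a sparse one $m$ can be far smaller.

Often the observations come from $K$ related classes, such as tissues, tumor subtypes or time points. Separate fits then take $Km$ observations. Danaher, Wang and Witten (2014) introduced the fused graphical lasso (FGL) to let the classes borrow from each other. It maximizes
\begin{equation}
\sum_{k=1}^K n_k\{\log\det\Theta_k-\tr(S_k\Theta_k)\}
-\lambda_1\sum_k\sum_{a\ne b}|\Theta_{k,ab}|
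-\lambda_2\sum_{k<l}\sum_{a,b}|\Theta_{k,ab}-\Theta_{l,ab}|,
\label{fgl}
\end{equation}
where class $k$ has $n_k$ observations and empirical covariance matrix $S_k$. The solution sets some entries to zero and makes others equal across classes. Those authors assess it by Kullback--Leibler divergence, and suggest refitting the selected edges to reduce shrinkage.

How much can be borrowed through such equalities? Counting parameters does not settle this. A class whose precision matrix is nearly singular may learn almost nothing useful from a class that differs from it in a few entries. The usual eigenvalue assumptions exclude this possibility, but they are doubtful in applications. In the lung cancer analysis of Danaher et al.\ (2014), for instance, nearly half of the selected edges join two probes for the same gene.

This paper gives an exact answer with no eigenvalue assumptions. As a small example, take $100$ dense networks on $100$ genes, one for each time point, and let consecutive precision matrices differ in the row and column of one specified gene. Separate fits need $10{,}000$ observations. We show that $199$ suffice for the joint fit, however they are allocated, provided that no time point is empty. A total of $198$ does not suffice. The general rule requires no ordering of the classes. One thresholds a matrix of distances between them and inspects the connected components.

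Section \ref{model} defines the models and the distance. Section \ref{exact} states the exact rule, and Section \ref{rate} gives the rate of estimation. Earlier work is discussed in Section \ref{related}, and unknown sharing in Section \ref{selection}. Section \ref{discussion} concludes. The proofs are in the appendices.

\section{Joint models and the distance between classes}
\label{model}

We first fix notation. Classes are indexed by $k$ and $l$, and each has $n_k\ge1$ observations. We write $N=\sum_k n_k$, and $n(T)=\sum_{k\in T}n_k$ for a set $T$ of classes. Observation $o$ belongs to class $k(o)$. The observations $x_o\sim N(0,\Sigma_{k(o)})$ are independent, and $\Theta_k=\Sigma_k^{-1}$. For matrices, $\langle A,B\rangle=\tr(AB^T)$, and $\|A\|_F$ and $\|A\|$ are the Frobenius and operator norms. $P_W$ is the orthogonal projection onto $W$. A tuple of matrices is positive (semi)definite if each member is. The letters $c$ and $C$ denote positive absolute constants.

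\subsection{Sharing patterns}

A \emph{pattern} assigns a partition of the classes to each entry $(a,b)$, $a\le b$. If $a<b$, one part may be marked as zero. We identify the pattern with the linear space $\cL$ of tuples $A=(A_1,\ldots,A_K)$ of symmetric matrices in which each entry is constant on its parts and vanishes on its marked part. Every solution of (\ref{fgl}) determines a pattern.

The projection $\cL_k=\{A_k:A\in\cL\}$ is the ordinary graphical model for class $k$. Put
\[
D=\dim\cL,\qquad s=\max_k\dim\cL_k .
\]
Thus $D$ counts all distinct parameters, and $s$ bounds the number in any one class. We assume that the true $\Theta$ lies in $\cL$. The \emph{joint MLE} $\hat\Theta$ maximizes
\[
\sum_k n_k\log\det A_k-Q(A),\qquad Q(A)=\sum_o x_o^TA_{k(o)}x_o,
\]
over positive definite $A\in\cL$. This is a convex optimization problem.

\subsection{The distance}

The \emph{differential network} of classes $k$ and $l$ has an edge $(a,b)$ when $k$ and $l$ lie in different parts for that entry. Diagonal entries give loops. The \emph{distance} between $k$ and $l$ is the smallest size of a set of features that meets every such edge and loop. Deleting these rows and columns makes $A_k$ and $A_l$ equal for all $A\in\cL$. The distance satisfies the triangle inequality. Rewiring one hub, in any number of edges, gives distance one.

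\subsection{Loss and stability}

We measure the error of a positive definite estimate $\tilde\Theta$ by
\[
\dKL(\Theta,\tilde\Theta)=\frac12\sum_k n_k\{\tr(\Sigma_k\tilde\Theta_k)-p-\log\det(\Sigma_k\tilde\Theta_k)\},
\]
with $\dKL=\infty$ when the estimate does not exist. For fixed $p$ and $n_1,\ldots,n_K$, an estimator is \emph{stable} if
\[
\lim_{x\to\infty}\ \sup_{\Theta\in\cL,\ \Theta\succ0}\ \Pr\{\dKL(\Theta,\tilde\Theta)>x\}=0 .
\]
Equivalently, for each $\epsilon>0$ there is a $\kappa$, not depending on the truth, such that $\kappa^{-1}\Theta_k\preceq\tilde\Theta_k\preceq\kappa\Theta_k$ for all $k$ with probability at least $1-\epsilon$. Any error bound that is free of eigenvalue assumptions implies stability. Our impossibility results cover all estimators, including those that do not obey the pattern.

\section{An exact rule for the sample sizes}
\label{exact}

Let $(d_{kl})$ be a symmetric array of nonnegative integers, to be used as upper bounds on the distances. For an integer $m\ge1$, carry out two steps.
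\begin{enumerate}
\item For $j=1,\ldots,m$, join classes $k$ and $l$ when $d_{kl}<j$. Call the connected components the \emph{clusters of level $j$}. These are single linkage clusters.
\item Let $\mst(T)$ be the length of a minimum spanning tree of $T$ with edge lengths $d_{kl}$. Check whether
\begin{equation}
n(T)\ \ge\ j+\mst(T)\qquad\text{for every $j\le m$ and every cluster $T$ of level $j$.}
\label{H}
\end{equation}
\end{enumerate}

By Kruskal's algorithm, the number of edges of length at least $i$ in a minimum spanning tree of $T$ is one less than the number of level-$i$ clusters in $T$. Summing over $i\le j$ gives
\begin{equation}
j+\mst(T)=\#\{(i,T'): i\le j,\ T'\subseteq T \text{ is a cluster of level } i\}.
\label{count}
\end{equation}
The clusters are nested, so observations can be assigned greedily from the lowest level upwards. Hence (\ref{H}) holds if and only if \emph{each pair $(j,T)$ can be assigned a different observation, drawn from a class in $T$}.

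We now state the main result, which is proved in Appendix 1.

\begin{theorem}
\label{thm1}
Suppose that (\ref{H}) holds, and consider any pattern on $p\ge m$ features with distances at most $d_{kl}$.
\begin{enumerate}
\item[(a)] If in each $\cL_k$ the one-class MLE from $m$ observations exists almost surely, then the joint MLE exists almost surely.
\item[(b)] If in each $\cL_k$ the one-class MLE from $m$ observations is stable, then the joint MLE is stable. This hypothesis holds whenever $s\le m(m+3)/2$.
\end{enumerate}
Conversely, suppose that (\ref{H}) fails. Then there is a pattern on $m$ features, with distances at most $d_{kl}$ and $s=m(m+1)/2$, for which the joint MLE never exists and no estimator is stable.
\end{theorem}

Suppose that $d_{kl}>0$ for $k\ne l$. The smallest total sample size allowed by (\ref{H}) is the number of pairs $(j,T)$, namely
\[
m+\text{the length of a minimum spanning tree of all classes under }\min(d_{kl},m).
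\]
The cost $m$ is paid once. It is at most $p$ for any networks, and at most $\sqrt{2s}$ for networks with $s$ parameters each.

The rule also says where the observations must be placed. Take $m=30$ and four classes, with $d_{12}=d_{34}=2$ and all other distances equal to $10$. Then (\ref{H}) reads
\[
n_k\ge2,\qquad n_1+n_2\ge12,\qquad n_3+n_4\ge12,\qquad N\ge44,
\]
whereas separate fits need $120$ observations. Next, let the classes lie on any tree with neighbors at distance at most $d<m$. Then it suffices that $n_k\ge d$ and $N\ge m+(K-1)d$. Classes that are far apart on the tree may have no entry in common. Information still passes between them through the intermediate classes.

The idea of the proof is as follows. A linear combination of observations from class $l$ that vanishes on the $d_{kl}$ covering features is informative about class $k$, and forming such combinations uses up $d_{kl}$ observations. Passing combinations along a minimum spanning tree leaves an $m$-dimensional subspace in each class. The difficulty is that the borrowed vectors lie in special position. We show that under (\ref{H}) their span is nevertheless generic, like the span of $m$ fresh observations, and that this remains true in every degenerate limit of the model.

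\section{The rate of estimation}
\label{rate}

Theorem \ref{thm1} does not say how large the error is. For a fixed model and large samples, $2\,\dKL$ is approximately $\chi^2_D$. We show that an error of this order is reached close to the threshold.

In this section $d_{kl}$ denotes the distance itself, and $m$ is the smallest integer with $m(m+3)/2\ge s$. Then $m\le\min(p,\sqrt{2s})$. Define
\[
N_k(t)=\sum_{l:\,d_{kl}\le t}n_l,\qquad
R=\max_k\sum_{t=0}^{m-1}\frac1{N_k(t)},\qquad
q_0=2+\log(Np).
\]
Here $N_k(t)$ is the number of observations within distance $t$ of class $k$.

\begin{theorem}
\label{thm2}
Consider any pattern and any positive definite $\Theta\in\cL$. If $q\ge q_0$ and $Rq^2\le c$, then with probability at least $1-e^{-q}$ the joint MLE exists and
\[
\dKL(\Theta,\hat\Theta)\le C(D+q).
\]
\end{theorem}

\begin{corollary}
\label{cor}
If $n(T)\ge Cq_0^3\{j+\mst(T)\}$ for every $j\le m$ and every cluster $T$ of level $j$, then the conclusion of Theorem \ref{thm2} holds with $q=q_0$.
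\end{corollary}

Both results are proved in Appendix 2. They place no conditions on eigenvalues, degrees or the sizes of the differences between classes. Each class may be much too small to be fitted alone.

The converse in Theorem \ref{thm1} concerns the worst pattern within given distances. The next result, proved in Appendix 3, applies to individual patterns.

\begin{theorem}
\label{thm3}
Consider any pattern without zeros. Let $\delta_{kl}$ be the number of diagonal entries that classes $k$ and $l$ do not share. If a stable estimator exists, then
\[
\sum_{l:\,\delta_{kl}\le t}n_l\ \ge\ t\qquad\text{for all $k$ and all $t\le p-1$.}
\]
\end{theorem}

Suppose in addition that every differential edge has a loop at one of its ends, as happens when whole rows and columns are perturbed. Then $\delta_{kl}=d_{kl}$. For each such pattern, $N_k(t)\ge t$ for all $k$ and $t<p$ is necessary for bounded error, and $N_k(t)\ge Cq_0^3(t+1)$ is sufficient for the parametric rate.

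Theorem \ref{thm3} also bears on a detail of (\ref{fgl}): the fused penalty includes the diagonal. If dense networks share every off-diagonal entry but no diagonal entry, then stability requires $n_k\ge p-1$ in every class.

\section{Relationship to previous work}
\label{related}

For one class, the number of observations needed for existence of the MLE is the maximum likelihood threshold of the network (Buhl, 1993; Uhler, 2012; Gross and Sullivant, 2018; Blekherman and Sinn, 2019). Theorem \ref{thm1}(a) turns every upper bound on that threshold into a bound for joint models.

Equalities between entries of one precision matrix were studied by H{\o}jsgaard and Lauritzen (2008). Homs et al.\ (2026) approach the thresholds of those models computationally, and Makam et al.\ (2023) treat a directed analogue. Bernstein et al.\ (2023) find the threshold of a generic linear concentration model. Bernstein (2026) raises the problem of non-generic linear models other than graphical models, and sharing patterns are such a family. These thresholds concern existence. Stability is a stronger requirement.

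Error bounds for joint estimators have been given by Guo et al.\ (2011), Saegusa and Shojaie (2016) and Zhao et al.\ (2024), among others; see Tsai et al.\ (2021) for a survey. They depend on eigenvalues or related matrix norms. For one class, guarantees without a condition number are known for graph recovery (Misra et al., 2020; Daskalakis et al., 2025). They are also known in total variation (Devroye et al., 2020), where they are informative only when observations outnumber parameters. We know of no earlier result that characterizes the admissible sample sizes $(n_1,\ldots,n_K)$.

Differences confined to a few rows and columns were proposed by Mohan et al.\ (2014). The form of Theorem \ref{thm1} parallels the screening theorems of Danaher et al.\ (2014). They threshold a matrix indexed by features to decompose a computation, and we threshold a matrix indexed by classes to decide whether estimation is possible.

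\section{Pattern selection}
\label{selection}

When the pattern is unknown, fit the joint MLE in each of $M$ candidate patterns. Among the fits that exist, let $\tilde\Theta$ have the highest likelihood on an independent validation sample. The candidates may be all patterns. Let $B(\Theta_k,\tilde\Theta_k)$ be the Bhattacharyya divergence $-\log\int\sqrt{f\tilde f}$ between the two normal densities.

\begin{theorem}
\label{thm4}
(a) With one validation observation per class, $\tilde\Theta$ is stable over the union of those candidates whose joint MLE is stable.

(b) Suppose that class $k$ has $n_k$ validation observations, and that $\Theta$ lies in a candidate of dimension $D$ that satisfies the conditions of Theorem \ref{thm2}. Then with probability at least $1-3e^{-q}$,
\[
\sum_k n_kB(\Theta_k,\tilde\Theta_k)\le C(D+q)+\log M .
\]
\end{theorem}

The proof is in Appendix 3. By part (a), ignorance of the networks, the shared entries and the distances raises the requirement (\ref{H}) by at most one observation per class.

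To illustrate part (b), let $n_k=n$ and let each class have at most $s$ parameters. Suppose that the classes can be arranged on an unknown tree in which neighbors differ in at most $r\ge1$ entries. The zeros and the equalities between neighbors define a pattern with $D\le s+Kr$. Listing the tree, the support at its root and the changes along its edges gives at most $K^K(p^2+1)^s(2p^2+1)^{Kr}$ such patterns. Also $N_k(t)\ge n\min(K,\lfloor t/r\rfloor+1)$, so $nR\le r(1+\log K)+\sqrt{2s}/K$. Hence
\[
n\ge Cq_0^3\Big(r+\frac{\sqrt s}{K}\Big)
\quad\text{implies}\quad
\sum_kB(\Theta_k,\tilde\Theta_k)\le Cq_0\,\frac{s+Kr}{n}
\]
with probability at least $1-1/(Np)$.

\section{Discussion}
\label{discussion}

We have found the exact sample sizes at which related Gaussian graphical models can be estimated together without eigenvalue assumptions. The rule involves only the one-class threshold and the single linkage dendrogram of the classes, so it can be used in planning a study.

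It also separates the two forms of sharing considered by Danaher et al.\ (2014). A shared support alone, as encouraged by their group penalty, leaves the refitted classes uncoupled, and each must meet its own threshold. Shared values can reduce the requirement to one or two observations per class.

Three limitations remain. The results concern the refit on a pattern, not the penalized solution of (\ref{fgl}). Searching all patterns is computationally infeasible, and the rate in Theorem \ref{thm4}(b) is for a weaker divergence than $\dKL$. Finally, we do not know whether the factor $q_0^3$ in Corollary \ref{cor} can be replaced by a constant.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13, 189--202.

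Bernstein, D. (2026). Rigidity theory in statistical inference. arXiv:2601.10864.

Bernstein, D., Gortler, S. and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.

Blekherman, G. and Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.} 61, 303--324.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Buhl, S. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scand. J. Statist.} 20, 263--270.

Chen, R., Gittens, A. and Tropp, J. (2012). The masked sample covariance estimator. \emph{Inf. Inference} 1, 2--20.

Danaher, P., Wang, P. and Witten, D. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. R. Statist. Soc. B} 76, 373--397. arXiv:1111.0324.

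Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Statist.} 14. arXiv:1806.06887.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 386--407.

Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. \emph{Biometrika} 98, 1--15.

Hakimi, S. (1965). On the degrees of the vertices of a directed graph. \emph{J. Franklin Inst.} 279, 290--308.

H{\o}jsgaard, S. and Lauritzen, S. (2008). Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Statist. Soc. B} 70, 1005--1027.

Homs, R., Kuznetsova, O. and Stolz, B. (2026). A computational approach to maximum likelihood thresholds for colored Gaussian graphical models. arXiv:2609.02382.

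Makam, V., Reichenbach, P. and Seigal, A. (2023). Symmetries in directed Gaussian graphical models. \emph{Electron. J. Statist.} 17.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{Proc. COLT}. arXiv:1703.04886.

Mohan, K., London, P., Fazel, M., Witten, D. and Lee, S.-I. (2014). Node-based learning of multiple Gaussian graphical models. \emph{J. Mach. Learn. Res.} 15, 445--488.

Osserman, B. (2006). A limit linear series moduli scheme. \emph{Ann. Inst. Fourier} 56, 1165--1205.

Saegusa, T. and Shojaie, A. (2016). Joint estimation of precision matrices in heterogeneous populations. \emph{Electron. J. Statist.} 10. arXiv:1601.00142.

Tropp, J. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

Tsai, K., Koyejo, O. and Kolar, M. (2021). Joint Gaussian graphical model estimation: a survey. arXiv:2110.10281.

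Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.} 40, 238--261.

Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.
\par\endgroup

\section*{Appendix 1: Proof of Theorem \ref{thm1}}

\subsection*{Preliminaries}

We use Theorem 2.1 of Bernstein et al.\ (2023), applied to block diagonal matrices with one block per observation. It states that the joint MLE exists if and only if no nonzero positive semidefinite $A\in\cL$ has $Q(A)=0$. In that case it is unique, and
\begin{equation}
\sum_k n_k\tr(A_k\hat\Theta_k^{-1})=Q(A)\qquad\text{for all }A\in\cL .
\label{score}
\end{equation}
A random variable is called \emph{tight} if it is bounded in probability uniformly in $\Theta$.

Let $\mathrm{Gr}$ be the manifold of $m$-dimensional subspaces of $\RR^p$, with its uniform measure. For $W\in\mathrm{Gr}$ and a linear space $L$ of symmetric matrices that contains $I$, put
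\[
\mu(L,W)=\min\{\tr(AP_W):A\in L,\ A\succeq0,\ \tr A=1\}.
\]
For spaces $L$ of fixed dimension, $\mu$ is jointly continuous. Lower semicontinuity follows from compactness. For upper semicontinuity, project a minimizer onto a nearby space, add a small multiple of $I$, and renormalize.

Write $L_k(\Theta)=\Sigma_k^{1/2}\cL_k\Sigma_k^{1/2}$, which contains $I$. Call class $k$ \emph{$m$-regular} if, for every $L$ in the closure of the family $\{L_k(\Theta)\}$, we have $\mu(L,W)>0$ for almost all $W$.

\begin{lemma}
\label{lem1}
Class $k$ is $m$-regular if the one-class MLE from $m$ observations is stable, or if $\dim\cL_k\le m(m+3)/2$.
\end{lemma}

\begin{proof}
Assume stability. Let $Z$ be the $p\times m$ matrix of whitened observations $\Theta_k^{1/2}x$. Its column space $W$ is uniform on $\mathrm{Gr}$. Let $\gamma$ be the smallest eigenvalue of $\Theta_k^{1/2}\hat\Theta_k^{-1}\Theta_k^{1/2}$ for the one-class fit. For positive semidefinite $A\in L_k(\Theta)$, equation (\ref{score}) gives
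\[
m\gamma\tr A\le\tr(AZZ^T)\le\|Z\|^2\tr(AP_W).
\]
Thus $1/\mu(L_k(\Theta),W)$ is tight. By continuity, $\mu(L,W)>0$ almost surely for every limit $L$.

The second case uses a dimension count of the kind in Barvinok (1995). Let $L$ be any space of dimension less than $(m+1)(m+2)/2$, and let $G$ be a standard Gaussian $p\times(m+1)$ matrix. There is a nonzero symmetric matrix $Y$, a measurable function of $G$, with $\tr(AGYG^T)=0$ for all $A\in L$. Let $O$ be an independent uniform orthogonal matrix. Then $GO=(z_0,Z)$ is standard Gaussian, and the first diagonal entry $y$ of $O^TYO$ is almost surely nonzero.

If $A\in L$, $A\succeq0$ and $AZ=0$, then $y\,z_0^TAz_0=0$, so $Az_0=0$. By Fubini's theorem, for almost every $Z$ each such $A$ annihilates almost every $z_0$, and hence is zero. So $\mu(L,W)>0$ for almost all $W$.
\end{proof}

\subsection*{Gluing the classes}

Assume (\ref{H}) and fix a class $k$. Take a minimum spanning tree of its level-$m$ cluster, rooted at $k$. Every level-$j$ cluster inside it is connected by tree edges of length less than $j$. For $l\ne k$ in the tree, let $\pi(l)$ be its parent and put $d_l=d_{l\pi(l)}<m$. Keep only the observations assigned to the pairs $(j,T)$ with $T$ in this tree. By (\ref{count}) there are $N_0=m+\sum_l d_l$ of them.

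Form the orthogonal sum $E=\RR^p\oplus\bigoplus_{l\ne k}F_l$, where $\dim F_l=d_l$. An \emph{arrangement} $J$ is a family of linear isometric embeddings $J_l:\RR^p\to E$, with images $E_l$, such that $J_k$ is the inclusion of the first summand and
\[
F_l\subseteq E_l\subseteq E_{\pi(l)}+F_l\qquad(l\ne k).
\]
By induction from the root, $E_{l'}\perp F_l$ unless $l'$ is $l$ or a descendant of $l$. In particular $E_{\pi(l)}\perp F_l$. The defining conditions are therefore equivalent to the equations $J_lJ_l^TP_{F_l}=P_{F_l}$ and $(I-J_{\pi(l)}J_{\pi(l)}^T-P_{F_l})J_l=0$, so the set of arrangements is compact. The space $H_l=E_l\cap F_l^\perp$ has codimension $d_l$ in both $E_l$ and $E_{\pi(l)}$.

Given vectors $z_o\in\RR^p$ for the $N_0$ observations, let $S$ be the span of the vectors $J_{k(o)}z_o$. Call $z$ \emph{nondegenerate} if these vectors are linearly independent and $S+E_k=E$. In that case
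\[
W(J,z)=S\cap E_k
\]
has dimension $m$. Nondegeneracy is an open condition on $(J,z)$, and $W$ is continuous where it holds.

The next lemma is the central step. Its matched subspaces resemble the linked Grassmannians of Osserman (2006).

\begin{lemma}
\label{lem2}
For every arrangement $J$, a standard Gaussian $z$ is almost surely nondegenerate, and $W(J,z)$ has an absolutely continuous distribution on $\mathrm{Gr}$.
\end{lemma}

\begin{proof}
A \emph{flag} in $E_l$ is a chain $W_l^1\subset\cdots\subset W_l^m$ with $\dim W_l^j=j$; put $W_l^0=0$. It is \emph{transversal} to a subspace $H$ of codimension $d<m$ if $\dim(W_l^j\cap H)=(j-d)_+$ for all $j$. Transversal flags form an open dense set.

Intersection with $H$ maps this set continuously to the flags of length $m-d$ in $H$. This map is open and onto. To see this, let the general linear group of $H$ act on $E_l$, fixing a complement of $H$. The action commutes with the map and is transitive on the target.

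Call a system of flags, one in each $E_l$, \emph{linked} if for every $l\ne k$ the flags at $l$ and $\pi(l)$ are transversal to $H_l$ and have the same intersections with it.

\emph{Step 1: an open dense set of flags at the root extends to linked systems.} We show by induction from the leaves that an open dense set of flags at $l$ extends to the subtree below $l$. This is trivial at a leaf. Given such a set at $l$, its transversal members have an open dense set of intersections with $H_l$. The preimage of that set among the flags at $\pi(l)$ is open and dense. Intersecting these preimages over the children of $\pi(l)$ completes the induction.

\emph{Step 2: every linked system arises from nondegenerate data.} If observation $o$ from class $l$ is assigned to $(j,T)$, choose $z_o$ so that $J_lz_o\in W_l^j\setminus W_l^{j-1}$. Let $S^j=\sum_lW_l^j$. If $d_l<j$, there is a vector $u\in W_l^j\cap H_l$ outside $W_l^{j-1}$. By linkage it also lies in $W_{\pi(l)}^j\setminus W_{\pi(l)}^{j-1}$. Therefore
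\[
W_l^j+S^{j-1}=\RR u+S^{j-1}=W_{\pi(l)}^j+S^{j-1}.
\]
So $W_l^j+S^{j-1}$ is the same for all $l$ in a level-$j$ cluster, and it is spanned by $S^{j-1}$ and the vector assigned to that cluster. Induction on $j$ gives $S=S^m$.

Transversality gives $E_l=W_l^m+H_l\subseteq S+E_{\pi(l)}$, and hence $S+E_k=E$. It follows that
\[
N_0\ge\dim S=\dim(S\cap E_k)+\sum_ld_l\ge\dim W_k^m+\sum_ld_l=N_0 .
\]
Thus $z$ is nondegenerate and $W(J,z)=W_k^m$.

\emph{Step 3.} The degenerate $z$ form an algebraic set, which is proper by Steps 1 and 2 and so has measure zero. Off this set, $z\mapsto P_{W(J,z)}$ is a smooth rational map whose image contains an open subset of $\mathrm{Gr}$. By Sard's theorem its differential is onto somewhere, and hence everywhere outside a proper algebraic set. Preimages of null sets are therefore null.
\end{proof}

\subsection*{Proof of sufficiency}

For $l\ne k$ choose a set $V_l$ of exactly $d_l$ features that covers the differential network of $l$ and $\pi(l)$. If $x$ vanishes on $V_l$, then
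\begin{equation}
x^TA_lx=x^TA_{\pi(l)}x\qquad\text{for all }A\in\cL .
\label{agree}
\end{equation}
This holds in particular for $A=\Theta$. So we can define an arrangement $J(\Theta)$ recursively from the root. We require
\[
J_l\Theta_l^{1/2}x=J_{\pi(l)}\Theta_{\pi(l)}^{1/2}x\qquad\text{whenever $x$ vanishes on }V_l,
\]
and let $J_l$ map the orthogonal complement of these vectors $\Theta_l^{1/2}x$ isometrically onto $F_l$. Put $z_o=\Theta_{k(o)}^{1/2}x_o$. These vectors are standard Gaussian whatever $\Theta$ is.

Let $A\in\cL$ be positive semidefinite. Define a seminorm on $E_l$ by $|J_l\Theta_l^{1/2}x|_l=(x^TA_lx)^{1/2}$. By (\ref{agree}), $|\cdot|_l$ and $|\cdot|_{\pi(l)}$ agree on $H_l$.

Take $y=\sum_oc_oJ_{k(o)}z_o$ in $W=W(J(\Theta),z)$. Let $y_l$ be the part of this sum that comes from $l$ and its descendants. For $l\ne k$, the remaining terms are orthogonal to $F_l$, and so is $y$. Hence $y_l\perp F_l$. Induction from the leaves now shows that $y_l\in E_l$, and so $y_l\in H_l\subseteq E_{\pi(l)}$. Applying the triangle inequality at each class gives
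\[
|y|_k\le\sum_o|c_o|\,(x_o^TA_{k(o)}x_o)^{1/2}\le\Big(\sum_oc_o^2\Big)^{1/2}Q(A)^{1/2}.
\]
Let $\zeta$ be the smallest singular value of the matrix with columns $J_{k(o)}z_o$. Squaring and summing over an orthonormal basis of $W$ gives $\tr(\Sigma_k^{1/2}A_k\Sigma_k^{1/2}P_W)\le mQ(A)/\zeta^2$. Therefore
\begin{equation}
\tr(\Sigma_kA_k)\le\Phi_k\,Q(A),\qquad \Phi_k=\frac{m}{\zeta^2\,\mu(L_k(\Theta),W)},
\label{key}
\end{equation}
whenever $\Phi_k$ is finite, simultaneously for all positive semidefinite $A\in\cL$.

Under the hypothesis of (a), the existence criterion gives $\mu(L_k(\Theta),W)>0$ for almost all $W$. By Lemma \ref{lem2}, every $\Phi_k$ is almost surely finite. Then $Q(A)=0$ forces $A=0$, which proves (a).

Now suppose that every class is $m$-regular. Any sequence of values of $\Theta$ has a subsequence along which $J(\Theta)\to J^\circ$ and $L_k(\Theta)\to L^\circ$. By Lemma \ref{lem2} applied to $J^\circ$, almost every $z$ is nondegenerate for $J^\circ$ and has $\mu(L^\circ,W(J^\circ,z))>0$. For such $z$, continuity shows that $\Phi_k$ has a finite limit along the subsequence. Hence $\Phi_k$ is tight.

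Taking $A=\hat\Theta$ in (\ref{score}) and (\ref{key}) gives $\tr(\Sigma_k\hat\Theta_k)\le Np\,\Phi_k$. Taking $A=\Theta$ in (\ref{score}) gives $\tr(\Theta_k\hat\Theta_k^{-1})\le Q(\Theta)\sim\chi^2_{Np}$. So the eigenvalues of $\Sigma_k\hat\Theta_k$ and their reciprocals are tight, and the joint MLE is stable. With Lemma \ref{lem1} this proves (b). The last sentence of (b) is the case $K=1$, $n_1=m$.

\subsection*{Proof of the converse}

Take $p=m$ and no zeros. For $a\le b$, let the partition for entry $(a,b)$ consist of the clusters of level $a$. Classes $k$ and $l$ then share every entry with $d_{kl}<a\le b$, so their distance is at most $d_{kl}$.

Let $T$ be a level-$j$ cluster with $n(T)<f=j+\mst(T)$. Index $w\in\RR^f$ by the pairs $(i,T')$ in (\ref{count}). For $k\in T$ and $i\le j$, let the $i$th coordinate of $w_k\in\RR^m$ be $w_{(i,T')}$, where $T'$ is the level-$i$ cluster of $k$. Set all other coordinates to zero, and set $w_k=0$ for $k\notin T$. Since the clusters are nested, $A=(w_kw_k^T)_k$ lies in $\cL$. The equation $Q(A)=0$ amounts to $n(T)<f$ linear conditions on $w$, so it has a nonzero solution. Hence the joint MLE never exists.

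Next consider the following submodel. All features are independent $N(0,1)$, except that in each class $k\in T$ feature $j$ equals
\[
\beta_k^T(x_1,\ldots,x_{j-1})+\sigma\varepsilon,\qquad\varepsilon\sim N(0,1).
\]
The $i$th coordinate of $\beta_k$ depends only on the level-$i$ cluster of $k$. For $k\in T$ the precision matrix is $I-e_je_j^T+w_kw_k^T$ with $w_k=\sigma^{-1}(-\beta_k,1,0,\ldots,0)$, so the submodel lies in $\cL$. It is a linear regression with $n(T)$ responses, a vector $\beta$ of $f-1\ge n(T)$ coefficients, and a design matrix $X$ whose rank is almost surely constant. Give $\beta$ the prior $N(0,I)$.

Any estimate implies coefficients $b_k$ and a residual variance $v_k$ for feature $j$ given the earlier features in class $k$. By the chain rule for Kullback--Leibler divergence, for $k\in T$,
\begin{equation}
2\,\dKL\ge\frac{\sigma^2+|\beta_k-b_k|^2}{v_k}-1-\log\frac{\sigma^2}{v_k}
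\ge\log\Big(1+\frac{|\beta_k-b_k|^2}{\sigma^2}\Big).
\label{chain}
\end{equation}

\emph{Case 1: $X$ has rank less than $f-1$.} Let $u$ be a unit vector in its kernel. Given the data and the component of $\beta$ orthogonal to $u$, the variable $u^T\beta$ is $N(0,1)$. Some coordinate of $u$ has size at least $f^{-1/2}$. So with probability at least $1/2$, some $k\in T$ has $|\beta_k-b_k|\ge1/(2\sqrt f)$. Letting $\sigma\to0$ in (\ref{chain}) rules out stability.

\emph{Case 2: $X$ has rank $f-1$.} Then $X$ is square and invertible. Given $X$, the responses are $N(0,XX^T+\sigma^2I)$, so the law of the data converges in total variation as $\sigma\to0$. By the first inequality in (\ref{chain}), a stable estimator has an $x$ such that $|\log(v_k/\sigma^2)|\le x$ with probability at least $0.9$ for every $\sigma$. Two small values of $\sigma^2$ with ratio above $e^{2x}$ give disjoint events under nearly identical laws. This is a contradiction. \qed

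\section*{Appendix 2: Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}

\subsection*{Preliminaries}

Write $\|\cdot\|_{L^q}$ for moment norms. We use Gaussian concentration, the Sudakov--Fernique inequality, and three further facts.

\emph{(F1)} (Tropp, 2015, Theorem 4.1.1.) Let $Z$ be a centered Gaussian $a\times b$ matrix with $\|\EE ZZ^T\|\le v$ and $\|\EE Z^TZ\|\le v$. Then $\EE\|Z\|\le\sqrt{2v\log(a+b)}$ and $\Pr(\|Z\|\ge x)\le(a+b)e^{-x^2/(2v)}$.

\emph{(F2)} (Chen et al., 2012, Theorem A.1.) For independent positive semidefinite $D\times D$ matrices $Y_o$ and $q\ge1$,
\[
\Big\|\,\big\|\textstyle\sum_oY_o\big\|^{1/2}\Big\|_{L^{2q}}
\le\big\|\textstyle\sum_o\EE Y_o\big\|^{1/2}
+C\sqrt{q+\log D}\ \big\|\max_o\|Y_o\|^{1/2}\big\|_{L^{2q}} .
\]

\emph{(F3)} (Decoupling.) Let $g,g'$ be independent standard Gaussian vectors, and let $H$ range over a compact set of square matrices that contains $0$. For either sign and $q\ge1$,
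\[
\big\|\sup_H\pm(g^THg-\tr H)\big\|_{L^q}\le2\big\|\sup_Hg^THg'\big\|_{L^q}.
\]
Indeed, Jensen's inequality lets us replace $\tr H$ by $g'^THg'$. Then $g^THg-g'^THg'=u^THv+v^THu$, where $u,v=(g\pm g')/\sqrt2$ are independent and standard Gaussian.

In this appendix we represent each tuple in $\cL$ by a block diagonal matrix $A$ of size $Np$, with one block per observation. For an observation in class $k$, the block is the tuple's $k$th member multiplied on both sides by $\Sigma_k^{1/2}$, and we denote it by $A_{[k]}$. These matrices form a space $L$ of dimension $D$. Let $B_1,\ldots,B_D$ be an orthonormal basis of $L$. Classes at distance zero have equal blocks, so
\begin{equation}
\|A_{[k]}\|_F^2\le\|A\|_F^2/N_k(0)\le R\|A\|_F^2 .
\label{lev}
\end{equation}
The sharing pattern enters through the following lemma.

\begin{lemma}
\label{lem3}
For each class $k$ and each orthogonal projection $P$ on $\RR^p$ of rank $\rho$,
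$\sum_a\|PB_{a[k]}P\|_F^2\le4R\rho$.
\end{lemma}

\begin{proof}
Let $\phi(A)=PA_{[k]}P$, a map from $L$ to the space $\mathcal S$ of symmetric matrices on the range of $P$. We must bound $\sum_i\sigma_i^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\phi$.

Fix $t$. For $l$ with $d_{kl}\le t$, consider the vectors $x$ that vanish on a minimum cover of the differential network of $k$ and $l$. On these vectors, $\Theta_k^{1/2}x\mapsto\Theta_l^{1/2}x$ is an isometry that carries the quadratic form $A_{[k]}$ to $A_{[l]}$. Let $P_l$ project onto those vectors $\Theta_k^{1/2}x$ that lie in the range of $P$. Then $P_l$ has rank at least $\rho-t$, and $\|P_l\phi(A)P_l\|_F\le\|A_{[l]}\|_F$.

The map $Y\mapsto P_lYP_l$ is an orthogonal projection of $\mathcal S$ whose kernel has dimension at most $t\rho$. Let $\Pi$ be the average of these maps with weights $n_l/N_k(t)$. Then
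\[
\|A\|_F^2\ge N_k(t)\,\langle\phi(A),\Pi\phi(A)\rangle,\qquad 0\preceq\Pi\preceq I,\qquad\tr(I-\Pi)\le t\rho .
\]
So at most $2t\rho$ eigenvalues of $\Pi$ are below $1/2$. On a subspace of $L$ of codimension at most $2t\rho$ we therefore have $\|\phi(A)\|_F^2\le2\|A\|_F^2/N_k(t)$. By the Courant--Fischer theorem, $\sigma_{2t\rho+1}^2\le2/N_k(t)$.

The rank of $\phi$ is at most $\min(s,\rho^2)\le\rho\sqrt s\le2\rho m$. Grouping the singular values into $m$ blocks of size $2\rho$ gives $\sum_i\sigma_i^2\le\sum_{t<m}4\rho/N_k(t)\le4R\rho$.
\end{proof}

Hakimi (1965) showed that a graph with no dense subgraph can be oriented with small out-degrees. We need a matrix version. Put $\alpha=4R$.

\begin{lemma}
\label{lem4}
There is a linear map $U$ on $L$, acting block by block and not increasing the Frobenius norm of any block, such that $U(A)+U(A)^T=A$ and the matrices $U_a=U(B_a)$ satisfy $\sum_aU_aU_a^T\preceq\alpha I$.
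\end{lemma}

\begin{proof}
It suffices to treat one class $k$. The linear maps $U$ on symmetric $p\times p$ matrices with $U(Y)+U(Y)^T=Y$ and $\|U(Y)\|_F\le\|Y\|_F$ form a compact convex set. For $\Gamma\succeq0$ of trace one, put
\[
\psi(U,\Gamma)=\sum_a\langle\Gamma,U(B_{a[k]})U(B_{a[k]})^T\rangle .
\]
This is convex in $U$ and linear in $\Gamma$. Given $\Gamma$, work in an eigenbasis with eigenvalues $\gamma_1\ge\cdots\ge\gamma_p$. Let $U$ keep the strictly lower triangle and half the diagonal. Let $P_u$ project onto the eigenvectors with $\gamma_i>u$. By Lemma \ref{lem3},
\[
\psi(U,\Gamma)\le\sum_{a,i,j}\min(\gamma_i,\gamma_j)(B_{a[k]})_{ij}^2
=\int_0^\infty\sum_a\|P_uB_{a[k]}P_u\|_F^2\,du
\le\alpha\int_0^\infty\tr P_u\,du=\alpha .
\]
By the minimax theorem, a single $U$ achieves $\psi\le\alpha$ for all $\Gamma$.
\end{proof}

Since $U$ is a contraction, every matrix $Y$ satisfies
\begin{equation}
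\sum_a\langle Y,U_a\rangle^2\le\|Y\|_F^2 .
\label{bessel}
\end{equation}

\subsection*{Proof of Theorem \ref{thm2}}

Let $z\sim N(0,I_{Np})$ stack the whitened observations. Write a candidate estimate as $I+A$, with $A\in L$ and $A\succ-I$. Put
\[
h(A)=\tr A-\log\det(I+A),\qquad\xi(A)=\tr A-z^TAz .
\]
Then $h=2\,\dKL$, and the joint MLE minimizes the convex function $h-\xi$, which vanishes at $0$. The set $\cK=\{A:h(A)\le\tau\}$ is compact and convex. If $\sup_\cK\xi<\tau$, then $h-\xi>0$ on the boundary of $\cK$, so the joint MLE exists and lies in $\cK$. We show that this event is likely when $\tau=C(D+q)$.

For $A\in\cK$ write $A=A_++A_0$, where $A_+$ is the spectral part with eigenvalues above $1$. Since $u-\log(1+u)\ge\min(u^2,|u|)/4$,
\[
\tr A_+\le4\tau,\qquad\|A_0\|_F^2\le4\tau,\qquad\|A_0\|\le1 .
\]
By (\ref{lev}), $\|A\|\le\sqrt R\|A\|_F$. Hence $\|A\|_F^2\le4\tau+4\tau\sqrt R\|A\|_F$, and so
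\begin{equation}
\|A\|_F\le2\sqrt\tau+4\tau\sqrt R\qquad(A\in\cK).
\label{radius}
\end{equation}

\emph{Step 1: the Gaussian width.} Let $G=\sum_ag_aB_a$ with $g$ standard Gaussian. Put $V=U(G)$ and $\omega=\EE\sup_\cK\langle A,G\rangle$. Cauchy--Schwarz gives
\[
\langle A,G\rangle=\langle A_0,G\rangle+2\langle A_+,V\rangle
\le2\sqrt\tau\|G\|_F+4\sqrt\tau\,\langle A_+,VV^T\rangle^{1/2}.
\]
We have $\langle A_+,VV^T\rangle\le\langle A,VV^T\rangle+\|V\|_F^2$ and $\EE\|V\|_F^2\le D$. Also $\langle A,\EE VV^T\rangle\le4\alpha\tau+D$ by Lemma \ref{lem4}. Therefore
\begin{equation}
\omega\le2\sqrt{\tau D}+4\sqrt\tau\,(2D+4\alpha\tau+\omega')^{1/2},\qquad
\omega'=\EE\sup_\cK\langle A,VV^T-\EE VV^T\rangle .
\label{rec}
\end{equation}

For $A=\sum_e\theta_eB_e$ we have $\langle A,VV^T\rangle=2\sum_{e,a,b}\theta_eg_ag_b\tr(U_e^TU_aU_b^T)$. Define a $D\times D$ matrix by $H_{ea}=\sum_bg_b'\tr(U_e^TU_aU_b^T)$. By (F3), followed by Sudakov--Fernique conditionally on $g'$,
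\[
\omega'\le4\,\EE\sup_\cK\theta^THg\le4\,\omega\,\EE\|H\| .
\]
For a unit vector $\theta$, let $X=\sum_a\theta_aU_a$, so that $\|X\|_F\le1$. By (\ref{bessel}) and Lemma \ref{lem4},
\begin{align*}
\theta^T\EE(HH^T)\theta&=\sum_{a,b}\langle XU_b,U_a\rangle^2\le\sum_b\|XU_b\|_F^2\le\alpha,\\
\theta^T\EE(H^TH)\theta&=\sum_{e,b}\langle U_e^TX,U_b\rangle^2\le\sum_e\|U_e^TX\|_F^2\le\alpha .
\end{align*}
Since $D\le Np^2$, (F1) gives $\EE\|H\|\le C\sqrt{Rq}$. Substituting in (\ref{rec}) and solving for $\omega$ yields
\begin{equation}
\omega\le C\big(\sqrt{\tau D}+\tau\sqrt{Rq}\big).
\label{width}
\end{equation}

\emph{Step 2: the empirical process.} We have $\xi(A)=2\{\tr U(A)-z^TU(A)z\}$. By (F3), $\|\sup_\cK\xi\|_{L^q}\le4\|\sup_\cK z'^TU(A)z\|_{L^q}$ for an independent copy $z'$. Let $\Lambda$ be the supremum of $|U(A)z|$ over $A\in L$ with $\|A\|_F=1$. Given $z$, the process $z'^TU(A)z$ is Gaussian, and its increments have standard deviation at most $\Lambda\|A-A'\|_F$. Sudakov--Fernique and Gaussian concentration give
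\begin{equation}
\|\sup_\cK\xi\|_{L^q}\le C\,\|\Lambda\|_{L^q}\big(\omega+\sqrt q\,\sup_\cK\|A\|_F\big).
\label{mom}
\end{equation}

Let $Z_o$ be the $p\times D$ matrix whose $a$th column is the $o$th block of $U_az$. The $Z_o$ are independent Gaussian matrices, and $\Lambda^2=\|\sum_oZ_o^TZ_o\|$. By Lemma \ref{lem4} and (\ref{lev}),
\[
\EE Z_oZ_o^T\preceq4RI,\qquad\EE Z_o^TZ_o\preceq RI,\qquad\sum_o\EE Z_o^TZ_o\preceq I .
\]
By (F1) and a union bound, $\|\max_o\|Z_o\|\|_{L^{2q}}\le C\sqrt{Rq}$. Then (F2) gives $\|\Lambda\|_{L^q}\le1+Cq\sqrt R\le C$, provided that $Rq^2\le1$.

Combining this with (\ref{radius}), (\ref{width}) and (\ref{mom}),
\[
\|\sup_\cK\xi\|_{L^q}\le C\big\{\sqrt{\tau(D+q)}+\tau\sqrt{Rq}\big\}.
\]
This is at most $\tau/e$ when $c$ is small and $\tau$ is a large constant multiple of $D+q$. Markov's inequality gives $\Pr(\sup_\cK\xi\ge\tau)\le e^{-q}$. \qed

\subsection*{Proof of Corollary \ref{cor}}

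Let $\gamma=Cq_0^3$. Fix $k$ and $t<m$, and let $S=\{l:d_{kl}\le t\}$. Let $f$ be the number of pairs $(j,T)$ with $j\le m$ and $T\subseteq S$ a cluster of level $j$. Order these pairs by level and inclusion. The maximal pairs have disjoint clusters, so (\ref{count}) and the hypothesis give $N_k(t)\ge\gamma f$.

We claim that $f\ge t+1$. If $S$ contains all classes, then $f\ge m\ge t+1$. Otherwise, contract the complement of $S$ to one vertex and use the edge lengths $\min(d_{ll'},m)$. By Kruskal's algorithm, $f$ is the length of a minimum spanning tree of the contracted graph. That tree contains a path from $k$ to a class outside $S$, and the triangle inequality makes its length at least $t+1$.

Hence $R\le(1+\log m)/\gamma\le q_0/\gamma$, and $Rq_0^2\le c$ when $C$ is large. \qed

\section*{Appendix 3: Proofs of Theorems \ref{thm3} and \ref{thm4}}

\subsection*{Proof of Theorem \ref{thm3}}

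Suppose that the condition fails for some $k$ and $t$. Call class $l$ \emph{near} if $\delta_{kl}\le t$, and \emph{far} otherwise. The near classes have at most $t-1$ observations in total.

Let $W\subseteq\RR^p$ consist of the values at $1,\ldots,p$ of the polynomials of degree at most $t$. It has dimension $t+1$, and no nonzero vector in it has $t+1$ zero coordinates. Let $\Delta_l$ be the diagonal matrix with ones at the diagonal entries that $l$ does not share with $k$, and zeros elsewhere. For a far class, $P_{W^\perp}+\Delta_l$ is positive definite. For $\epsilon>0$ and $w\in W$, put
\[
\Theta_l(w)=P_{W^\perp}+\epsilon P_W+\Delta_l+ww^T .
\]
This tuple is positive definite and obeys the pattern.

Give $w$ the prior density proportional to $e^{-|w|^2/2}\prod_l\det\Theta_l(w)^{-n_l/2}$ on $W$, which is integrable. The determinants cancel against the likelihood. So the posterior is the centered Gaussian with density proportional to $\exp\{-|w|^2/2-\sum_o(w^Tx_o)^2/2\}$. Let $w'$ be a posterior draw, conditionally independent of $w$ given the data. Then $w'$ has the same joint law with the data as $w$ does.

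Choose a unit vector $u\in W$ orthogonal to $w$ and to all observations in near classes. This imposes at most $t$ conditions, so it is possible. Then
\[
u^T\Theta_k(w)u=\epsilon,\qquad u^T\Theta_k(w')u\ge(u^Tw')^2 .
\]
Given $w$ and the data, $u^Tw'$ is centered Gaussian. Since $u^TG^{-1}u\ge1/(u^TGu)$ for $G\succ0$, its variance is at least $1/(1+Y)$, where $Y$ is the sum of $|x_o|^2$ over far classes. Moreover $\EE Y\le\sum_{l\text{ far}}n_l\tr(P_{W^\perp}+\Delta_l)^{-1}$, which does not depend on $\epsilon$.

Hence $u^T\Theta_k(w')u/u^T\Theta_k(w)u\to\infty$ in probability as $\epsilon\to0$. A stable estimator would be within a fixed factor of both $\Theta_k(w)$ and $\Theta_k(w')$ with probability at least $1/2$, for every $\epsilon$. This is a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm4}}

We follow the argument of Barron and Cover (1991). Condition on the training data, and let $n_k'$ be the validation sample sizes. For the $i$th fit, let $\ell_i$ be its validation log likelihood minus that of the truth. Let $b_i$ be the sum over $k$ of $n_k'$ times its Bhattacharyya divergence in class $k$. Then $\EE e^{\ell_i/2}=e^{-b_i}$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ we have $b_i\le-\ell_i/2+\log M+x$ for all $i$. The selected fit maximizes $\ell_i$, so on this event
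\begin{equation}
\sum_kn_k'B(\Theta_k,\tilde\Theta_k)\le-\ell_\circ/2+\log M+x,
\label{sel}
\end{equation}
where $\ell_\circ$ belongs to the fit in a candidate that contains $\Theta$.

For (a), take a candidate whose joint MLE is stable. Then $\ell_\circ$ is tight. In terms of the eigenvalues $\gamma_i$ of $\Sigma_k\tilde\Theta_k$, we have $B(\Theta_k,\tilde\Theta_k)=\frac12\sum_i\log\{(1+\gamma_i)/(2\sqrt{\gamma_i})\}$. So (\ref{sel}) makes the $\gamma_i$ and their reciprocals tight. There are finitely many candidates, so this holds uniformly over their union.

For (b), use the notation of Appendix 2. With probability at least $1-e^{-q}$ the fit is $I+A$ with $A\in\cK$ and $\tau=C(D+q)$. Then $-2\ell_\circ=h(A)+z^TAz-\tr A$, where $z$ is the whitened validation sample. By Example 2.12 of Boucheron et al.\ (2013), with probability at least $1-e^{-q}$,
\[
z^TAz-\tr A\le2\sqrt q\,\|A\|_F+2q\|A\| .
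\]
The right side is at most $C\tau$, by (\ref{lev}), (\ref{radius}) and $Rq\le1$. Taking $x=q$ in (\ref{sel}) completes the proof. \qed

\end{document}
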